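# Private PEZ Protocols: Subexponential Length for Symmetric Boolean Functions and the Optimal Exponent for General Ones

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a private PEZ protocol, $n$ players with one input bit each compute a function, without randomness, by popping candies from a dispenser. The cost is the length of the initial string of candies. Balogh et al. achieved length $O((2^n)!)$ for general functions, and Abe, Iwamoto and Ohta achieved $O(n\cdot n!)$ for symmetric functions. In this paper, we show that every symmetric Boolean function has a private protocol of length $2^{O(\sqrt n\log n)}$. We also show that the optimal length for general Boolean functions is $4^{n+o(n)}$, both in the worst case and for almost all functions. Both upper bounds come from one short pair of strings between which the players can switch according to any symmetric function of their inputs.

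## I. Introduction

Balogh, Csirik, Ishai and Kushilevitz [1] introduced a deterministic model of secure multi-party computation. A dispenser is filled with a publicly known string of candies. In a fixed order, the players pop numbers of candies that depend on their own input bits, and nobody sees how many candies the others take. The first remaining candy is the output. The protocol is private if the candies that a player sees never depend on the other inputs.

Without privacy, the truth table can serve as the initial string. Its length is $2^n$ in general, and $n+1$ entries suffice for a symmetric function. The private protocol of [1] has length $O((2^n)!)$, and a technique for shortening it is given in [4]. For symmetric functions, Abe, Iwamoto and Ohta [2], [3] obtained length $O(n\cdot n!)$ with $O(n^2)$ moves. A different model, in which candies are popped in public, is studied in [5].

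This leaves the question of how much length privacy really costs. Let $L(f)$ be the least length of a private protocol for $f:\{0,1\}^n\to\{0,1\}$. We prove in Theorem 2 that

$$L(f)\le 2^{O(\sqrt n\log n)}\quad\text{for every symmetric } f.$$

Thus majority and parity do not need exponentially many candies. We prove in Theorem 3 that

$$\frac{4^n}{128\log (4n)}< L(f)\le 4^n\,2^{O(\sqrt n\log n)},$$

where the upper bound holds for all $f$ and the lower bound for almost all $f$. So, for a typical Boolean function, privacy squares the length of the truth table, up to a factor $2^{o(n)}$. Our protocols use two colors. We optimize only the length, and we bound the number of moves by twice the length.

The main tool is a *switch*, a pair of distinct strings $U,V$ such that the players can privately pop $U$ or $V$ according to any symmetric function of their bits. We construct a switch for $2K$ players from one for $K$ players. The construction imitates a determinant of order $O(\sqrt K)$ that vanishes for $2K$ values of a parameter, because two rows coincide at each of these values.

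Several ingredients have precedents. We describe protocols as programs over a monoid, in the sense of Barrington and Thérien [6]. The plan of multiplying the order of a pair of strings by repeated substitution was suggested by the work of Dudík and Schulman [7] on reconstruction from subsequences. Vandermonde-type identities were used by Maltby [8] to construct polynomials of small norm with a zero of high order. We also use the Thue–Morse substitution and the baby-step giant-step representation of integers. The proofs below are self-contained.

## II. Preliminaries

Logarithms are to base 2. For a string $u$, we write $|u|$ for its length, $u[p]$ for its $p$th symbol, and $u^r$ for $r$ copies of $u$. In particular, $u^0$ is empty. Products of strings are concatenations in increasing order of the index. We put

$$\langle U,V\rangle_0=U,\qquad \langle U,V\rangle_1=V.$$

The indicator of a condition $E$ is $\mathbf 1[E]$.

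### A. Private PEZ Protocols

*Definition 1 ([1], [3]):* A *PEZ protocol* for $f:\{0,1\}^n\to\{0,1\}$ consists of an initial string $\alpha$ over a finite alphabet containing $0$ and $1$, and a finite sequence of moves $(i_j,\mu_j)$, where $1\le i_j\le n$ and $\mu_j:\{0,1\}\to\mathbb Z_{\ge0}$. In move $j$, player $i_j$ pops and sees the next $\mu_j(x_{i_j})$ symbols. If $p(x)$ is the total number of symbols popped on input $x$, we require $p(x)<|\alpha|$ and $\alpha[p(x)+1]=f(x)$.

The protocol is *private* if the string popped in move $j$ depends only on $j$ and $x_{i_j}$. Its *length* is $|\alpha|$.

### B. Programs and Switches

A *literal* is a function $x_i$ or $1-x_i$. A *program* is a sequence of instructions $(\lambda_1,c_1),\dots,(\lambda_m,c_m)$, where $\lambda_j$ is a literal and $c_j\in\{0,1\}$. Its output is

$$R(x)=c_1^{\lambda_1(x)}c_2^{\lambda_2(x)}\cdots c_m^{\lambda_m(x)}. \tag{1}$$

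A map $R$ of this form is called *realizable*. If $\bar x$ is the bitwise complement of $x$, each literal is true at exactly one of $x$ and $\bar x$. Hence

$$|R(x)|+|R(\bar x)|=m. \tag{2}$$

Realizable maps are closed under concatenation. For a fixed string $u$ and a literal $\lambda$, both $u^\lambda$ and $u=u^\lambda u^{1-\lambda}$ are realizable. It follows that realizability is preserved when literals or constants are substituted for variables.

*Lemma 1:* $L(f)$ is the least length of a binary string $\alpha$ for which there is a realizable $R$ such that $R(x)f(x)$ is a prefix of $\alpha$ for every $x$.

*Proof:* Given $\alpha$ and $R$, regard the instruction $(\lambda_j,c_j)$ as a move in which the owner of $\lambda_j$ pops $\lambda_j(x)$ symbols. The prefix condition shows that this player sees $c_j^{\lambda_j(x)}$ and that the output is $f(x)$. By (2), there are at most $2|\alpha|$ moves.

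Conversely, take a private protocol and replace every symbol other than $0$ and $1$ by $0$. If player $i$ sees $u_b$ in some move when $x_i=b$, represent that move by $u_0^{1-x_i}u_1^{x_i}$. Concatenating these maps gives $R$. ∎

*Definition 2:* A Boolean function is *$K$-symmetric* if it is a function of a sum of at most $K$ literals, with repetitions allowed. A *$K$-switch* of length $\ell$ is a pair of distinct strings $U,V\in\{0,1\}^\ell$ such that $x\mapsto\langle U,V\rangle_{g(x)}$ is realizable for every $K$-symmetric $g$.

By substitution, it suffices to check symmetric functions of $K$ distinct variables. The pair $(0,1)$ is a $1$-switch.

We will use the following identity several times. If $0\le s\le d$ and the strings $X_0,\dots,X_d$ satisfy $X_r=B$ for all $r\ne s$, then

$$B^{d-s}\,X_0X_1\cdots X_d\,B^{s}=B^dX_sB^d. \tag{3}$$

## III. Short Switches

Both upper bounds rest on the following theorem.

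*Theorem 1:* For every $n\ge2$, there is an $n$-switch of length $2^{O(\sqrt n\log n)}$.

The proof uses five lemmas.

### A. Instructions with Variable Symbols

The first two lemmas allow the symbol in an instruction to depend on the input, at the price of encoding the output.

*Lemma 2:* Suppose that there is a $K$-switch of length $\ell$. Then there are distinct strings $U',V'$ of length $8\ell$ such that $\langle U',V'\rangle_{\mu g}$ is realizable for every literal $\mu$ and every $K$-symmetric $g$.

*Proof:* Let $(U,V)$ be the switch, and let $\theta$ be the substitution $0\mapsto01$, $1\mapsto10$. Put

$$U'=\theta(U)(01)^{3\ell},\qquad V'=\theta(V)(01)^{3\ell}.$$

A program for $R=\langle U,V\rangle_g$ has $2\ell$ instructions by (2), and exactly $\ell$ of its literals are true on each input. Define a realizable map $Q$ by the replacements

$$(\lambda,0)\ \mapsto\ (01)^{\lambda}(01)^{1-\mu},\qquad (\lambda,1)\ \mapsto\ 0^{1-\mu}(10)^{\lambda}1^{1-\mu}.$$

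If $\mu=1$, then $Q=\theta(R)$. If $\mu=0$, each instruction contributes $(01)^{\lambda+1}$, so $Q=(01)^{3\ell}$. Therefore

$$\theta(U)^{1-\mu}\,Q\,(01)^{3\ell\mu}=\langle U',V'\rangle_{\mu g}.\qquad ∎$$

*Lemma 3:* Let $U,V$ be binary strings of equal length. For $1\le j\le m$, let $\lambda_j$ be a literal, $c_j$ a Boolean function, and $d_j\ge0$ an integer such that

$$Y_j=U^{d_j}\langle U,V\rangle_{\lambda_jc_j}U^{d_j}$$

is realizable. Put $M=1+\sum_j(2d_j+1)$, and let $h$ be the substitution $0\mapsto U^M$, $1\mapsto U^{M-1}V$. Then the map

$$x\ \mapsto\ h\Big(\prod_{j=1}^m c_j(x)^{\lambda_j(x)}\Big)\,U^{M-1} \tag{4}$$

is realizable.

*Proof:* Put $s_j=\sum_{i\le j}(2d_i+1)$ and $u_j=s_{j-1}+d_j+1$. Since $1\le u_j<M$, the map

$$Z_j=U^{(M-u_j)\lambda_j}\;Y_j\;U^{u_j\lambda_j}$$

is realizable. We claim that

$$U^{s_{j-1}}Z_j=h(c_j)^{\lambda_j}\,U^{s_j}.$$

If $\lambda_j=0$, both sides equal $U^{s_j}$. If $\lambda_j=1$, the claim follows from $s_{j-1}+M-u_j+d_j=M-1$ and $d_j+u_j=s_j$. Since $s_0=0$ and $s_m=M-1$, applying the claim for $j=1,\dots,m$ shows that $Z_1\cdots Z_m$ is the map (4). ∎

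### B. Linked Patterns

Fix $K\ge1$. Consider $2K$ variables $y_1,\dots,y_K,z_1,\dots,z_K$, and write $y=\sum_i y_i$ and $z=\sum_i z_i$.

A map is *admissible* if it has the form (1) with each $c_j$ a $K$-symmetric function of the input instead of a constant. Equation (2) still holds, and admissible maps are closed under concatenation. Suppose that $B$ is a string of fixed length that depends only on a sum of at most $K$ literals. Then $B^\lambda$ is admissible for each literal $\lambda$, using one instruction per symbol. Hence $B$ and $B^s$ are admissible for every sum of literals $s$.

*Definition 3:* A *pattern* of length $\ell$ is a map $A:\{-K,\dots,K\}\to\{0,1\}^\ell$. Patterns are concatenated pointwise. Two patterns $A,C$ of equal length are *linked*, written $A\sim C$, if

$$\langle A(y-a),\,C(y-a)\rangle_{\psi(z)}$$

is admissible for every $a\in\{0,\dots,K\}$ and every $\psi:\{0,\dots,K\}\to\{0,1\}$.

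Part 3) of the next lemma is our substitute for transitivity.

*Lemma 4:*

1) The relation $\sim$ is reflexive and symmetric, and the constant patterns $0$ and $1$ are linked. If $A\sim C$ and $A'\sim C'$, then $AA'\sim CC'$.

2) If $A\sim C$, and $N\ge K$ and $\ell\ge0$ are integers, then the patterns
$$t\mapsto 0^{\ell(N+t)}A(t)\,0^{\ell(N-t)}\quad\text{and}\quad t\mapsto 0^{\ell(N+t)}C(t)\,0^{\ell(N-t)}$$
are linked.

3) If $A\sim B$ and $B\sim C$, then $B^KAB^K\sim B^KCB^K$.

*Proof:* Fix $a$ and $\psi$, and write $t=y-a$.

1) The string $A(t)$ depends only on $y$, and $\langle0,1\rangle_{\psi(z)}$ depends only on $z$, so both are admissible. Symmetry follows by replacing $\psi$ with $1-\psi$. The last statement follows by concatenation.

2) Both $N+t=(N-a)+y$ and $N-t=(N-K+a)+(K-y)$ are a nonnegative constant plus a sum of literals. Thus the two runs of zeros are realizable.

3) For $0\le r\le K$, let $D_r$ be $A$ if $\psi(r)=0$ and $C$ otherwise. Since $B\sim D_r$, the map

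$$X_r=\langle B(t),D_r(t)\rangle_{\mathbf 1[z=r]}$$

is admissible. So is $B(t)^{K-z}X_0\cdots X_KB(t)^z$, which equals $B(t)^KD_z(t)B(t)^K$ by (3). ∎

### C. Cancellation

*Lemma 5:* There are linked patterns $W^+,W^-$ of length $2^{O(\sqrt K\log (2K))}$ such that $W^+(0)\ne W^-(0)$ and $W^+(t)=W^-(t)$ for $0<|t|\le K$.

*Proof:* Put $k=\lceil\sqrt K\rceil$ and $N=k^2$. We use the disjoint sets of *labels*

$$I=\{0,1,\dots,k-1\},\qquad J=\{k,2k,\dots,k^2\}\cup\{-1,-1-k,\dots,-1-(k-1)k\}.$$

Let $\Lambda=I\cup J$, so $|\Lambda|=3k$. At parameter $t$, a label $i\in I$ has *position* $i+t$, and a label $j\in J$ has position $j$. Two labels *collide* if they have the same position. The differences $j-i$ take every nonzero value in $[-N,N]$ exactly once and are never zero. Hence there is no collision at $t=0$, and exactly one pair $(i,j)\in I\times J$ collides at each $t$ with $0<|t|\le K$.

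For $S\subseteq\Lambda$ and $e\in\Lambda$, write $S+e=S\cup\{e\}$ and $S-e=S\setminus\{e\}$. Define

$$\sigma_S(e)=(-1)^{|\{b\in S\,:\,b<e\}|}.$$

This sign is unchanged when $e$ is added to or removed from $S$. For distinct $b,e\notin T$, exactly one of $b<e$ and $e<b$ holds, so

$$\sigma_{T+e}(b)\,\sigma_{T+b}(e)=-\sigma_T(b)\,\sigma_T(e). \tag{5}$$

By induction on $r$, we construct patterns $W_S^+,W_S^-$ for all $S\subseteq\Lambda$ with $|S|=r$. They have length

$$\ell_r=\big((2K+1)^2(6N+1)\big)^r$$

and satisfy the following conditions, in which signs are identified with $\pm1$.

(A) $W_S^+\sim W_S^-$.

(B) $W_S^+(0)\ne W_S^-(0)$.

(C) If $i,j\in S$ collide at $t$, then $W_S^+(t)=W_S^-(t)$.

(D) If $i,j$ collide at $t$, and $T\subseteq\Lambda\setminus\{i,j\}$ has size $r-1$, then for both signs $\varepsilon$,
$$W_{T+i}^{\varepsilon\sigma_T(i)}(t)=W_{T+j}^{\varepsilon\sigma_T(j)}(t).$$

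For $r=0$, take $W_\emptyset^+=1$ and $W_\emptyset^-=0$. Now let $r\ge1$ and assume the conditions for $r-1$. The induction imitates the Laplace expansion of a determinant.

**Step 1: three arrays.** Suppose that $i\in S\cap I$ and $j\in S\cap J$ collide at $t$, and put $T=S-i-j$. Apply (D) with $\varepsilon\sigma_S(i)\sigma_T(j)$ in place of $\varepsilon$. By (5), we obtain

$$W_{S-i}^{\varepsilon\sigma_S(i)}(t)=W_{S-j}^{-\varepsilon\sigma_S(j)}(t)\qquad(\varepsilon=\pm). \tag{6}$$

An *array* is a string divided into $6N+1$ cells of length $\ell_{r-1}$, indexed by $-3N,\dots,3N$. Define the array $B_S(t)$ as follows.

- For each $i\in S\cap I$, cell $i+t$ contains $W_{S-i}^{\sigma_S(i)}(t)$.
- For each $j\in S\cap J$, cell $j$ contains $W_{S-j}^{-\sigma_S(j)}(t)$.
- All other cells contain only zeros.

At a collision, the first two rules agree by (6) with $\varepsilon=+$. We define two more arrays from $B_S(t)$.

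- $C_S^+(t)$ is obtained by overwriting cell $j$ with $W_{S-j}^{\sigma_S(j)}(t)$ for each $j\in S\cap J$.
- $C_S^-(t)$ is obtained by overwriting cell $i+t$ with $W_{S-i}^{-\sigma_S(i)}(t)$ for each $i\in S\cap I$.

Thus, if $e\in S$ collides with no other label of $S$ at $t$, its cell in $C_S^\varepsilon(t)$ contains

$$W_{S-e}^{\varepsilon\sigma_S(e)}(t). \tag{7}$$

**Step 2: links.** We show that

$$C_S^+\sim B_S\quad\text{and}\quad B_S\sim C_S^-. \tag{8}$$

Regard the content of each fixed cell as a pattern in $t$. In a cell $j\in S\cap J$, the patterns of $C_S^+$ and $B_S$ are $W_{S-j}^+$ and $W_{S-j}^-$ in some order, and these are linked by (A). In every other cell, the patterns are equal. Lemma 4, part 1), gives the first link.

For the second link, consider the moving window of cells $t+q$ with $-2N\le q\le2N$. It contains the positions of all labels, since $|i|\le N$ and $|j-t|\le2N$. It is preceded by $N+t$ zero cells and followed by $N-t$ zero cells. For fixed $q$, regard the content of cell $t+q$ as a pattern in $t$. The patterns of $B_S$ and $C_S^-$ are linked by (A) if $q\in S\cap I$, and they are equal otherwise. Parts 1) and 2) of Lemma 4 give the second link.

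**Step 3: the arrays $C_S^\pm$ satisfy (B), (C) and (D).** At $t=0$ there is no collision. By (7) and the induction hypothesis, the two arrays differ in the cell of any $e\in S$. This proves (B).

Suppose that $i,j\in S$ collide at $t$. The two arrays agree in the common cell by (6) with $\varepsilon=-$. For every other $e\in S$, the set $S-e$ contains $i$ and $j$. So the arrays agree in the cell of $e$, by (7) and the induction hypothesis. This proves (C).

For (D), let $b\in\{i,j\}$. We show that the array $C_{T+b}^{\varepsilon\sigma_T(b)}(t)$ does not depend on the choice of $b$. The set $T+b$ has no collision at $t$, and its positions are the same for both choices. By (7), the cell of $b$ contains $W_T^\varepsilon(t)$. For $e\in T$, put $T'=T-e$. By (7) and (5), the cell of $e$ contains

$$W_{T'+b}^{\varepsilon\,\sigma_{T'+e}(b)\,\sigma_{T'+b}(e)}(t)=W_{T'+b}^{\varepsilon'\sigma_{T'}(b)}(t),\qquad \varepsilon'=-\varepsilon\,\sigma_{T'}(e).$$

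This string does not depend on $b$, by (D) for $r-1$.

**Step 4: padding.** We could now apply Lemma 4, part 3), to (8). However, the padding would differ between the two sets compared in (D). We therefore use both paddings, at two scales.

If $S$ contains exactly one of the two labels that collide at $t$, let $S^t$ be obtained by exchanging that label for the other. In all other cases, including $t=0$, let $S^t=S$. Define the pattern $B'_S(t)=B_{S^t}(t)$, and put

$$(E_S,F_S)=\begin{cases}(B_S,B'_S),&|S\cap I|\text{ even},\\ (B'_S,B_S),&|S\cap I|\text{ odd}.\end{cases}$$

An exchange reverses the parity of $|S\cap I|$, and $(S^t)^t=S$. Therefore

$$E_S(t)=E_{S^t}(t),\qquad F_S(t)=F_{S^t}(t). \tag{9}$$

Finally, define

$$G_S=E_S^K\,F_S\,E_S^K,\qquad W_S^\varepsilon=G_S^K\,E_S^K\,C_S^\varepsilon\,E_S^K\,G_S^K.$$

These patterns $W_S^\varepsilon$ have length $\ell_r$. The padding does not depend on $\varepsilon$, so (B) and (C) follow from Step 3. Condition (D) follows from Step 3 and (9).

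It remains to prove (A), using (8) and Lemma 4. If $|S\cap I|$ is even, then $E_S=B_S$. Part 3) gives $E_S^KC_S^+E_S^K\sim E_S^KC_S^-E_S^K$, and part 1) gives (A). If $|S\cap I|$ is odd, then $F_S=B_S$. Part 1) shows that both patterns $E_S^KC_S^\pm E_S^K$ are linked to $G_S$, and part 3) gives (A).

This completes the induction. Take $W^\pm=W_\Lambda^\pm$. Conditions (A), (B) and (C) give the required properties, and $\log\ell_{3k}=O(\sqrt K\log (2K))$. ∎

### D. Doubling the Number of Players

We next remove the dependence of the two strings on $t$.

*Lemma 6:* There are distinct strings $U_*,V_*$ of the same length $\ell_*=2^{O(\sqrt K\log (2K))}$ such that $\langle U_*,V_*\rangle_{\phi(y,z)}$ is admissible for every $\phi:\{0,\dots,K\}^2\to\{0,1\}$.

*Proof:* Take $W^\pm$ from Lemma 5. Let $U_0=\prod_{s=-K}^KW^-(s)$, and obtain $V_0$ from $U_0$ by replacing the middle factor $W^-(0)$ with $W^+(0)$. Then $U_0\ne V_0$.

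For $0\le a\le K$, write $t=y-a$ and define

$$R_a=\Big(\prod_{s=-K}^{t-1}W^-(s)\Big)\ \langle W^-(t),W^+(t)\rangle_{\phi(a,z)}\ \Big(\prod_{s=t+1}^{K}W^-(s)\Big).$$

The middle factor is admissible because $W^-\sim W^+$. The first and last factors are, respectively,

$$\prod_{s=-K}^{-a-1}W^-(s)\ \prod_{i=1}^K W^-(y_1+\dots+y_{i-1}-a)^{y_i}$$

and

$$\prod_{i=1}^K W^-(i+y_{i+1}+\dots+y_K-a)^{1-y_i}\ \prod_{s=K-a+1}^{K}W^-(s).$$

Indeed, the indices with $y_i=1$ give the arguments $-a,\dots,t-1$ in the first expression. The indices with $y_i=0$ give $t+1,\dots,K-a$ in the second. Each string raised to a literal depends only on a sum of at most $K$ variables. Hence $R_a$ is admissible.

By Lemma 5, $R_a=U_0$ if $y\ne a$, and $R_a=\langle U_0,V_0\rangle_{\phi(y,z)}$ if $y=a$. By (3),

$$U_0^{K-y}R_0R_1\cdots R_KU_0^{y}=U_0^K\langle U_0,V_0\rangle_{\phi(y,z)}U_0^K.$$

The left side is admissible. So we can take $U_*=U_0^{2K+1}$ and $V_*=U_0^KV_0U_0^K$, which are $(2K+1)^2$ times as long as $W^\pm$. ∎

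*Proof of Theorem 1:* Suppose that there is a $K$-switch of length $\ell$. Take $U',V'$ from Lemma 2 and $U_*,V_*$ from Lemma 6.

Every symmetric function $g$ of the $2K$ variables is a function of $(y,z)$, so $\langle U_*,V_*\rangle_g$ is admissible. By (2), its representation has exactly $2\ell_*$ instructions. Apply Lemma 3 to these instructions, with the pair $U',V'$ and all $d_j=0$. The number $M=2\ell_*+1$ and the substitution $h$ do not depend on $g$. Moreover, $h$ is injective, since $h(0)$ and $h(1)$ are distinct strings of equal length. Hence

$$\big(\,h(U_*)(U')^{M-1},\ h(V_*)(U')^{M-1}\,\big)$$

is a $2K$-switch. Its length is at most $8\ell M^2=\ell\cdot2^{O(\sqrt K\log (2K))}$.

Start from the $1$-switch $(0,1)$, and apply this step for all powers of two $K<n$. The result is an $n$-switch, and the logarithm of its length is at most

$$\sum_{K=2^s<n}O\big(\sqrt K\log (2K)\big)=O(\sqrt n\log n).\qquad ∎$$

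## IV. Symmetric Functions

For the rest of the paper, let $n\ge2$. By Theorem 1 and Lemma 2, we can fix distinct strings $U,V$ of the same length

$$\ell=2^{O(\sqrt n\log n)}$$

such that $\langle U,V\rangle_{\mu g}$ is realizable for every literal $\mu$ and every $n$-symmetric $g$. Let $P$ be their longest common prefix. After exchanging the symbols $0$ and $1$ everywhere if necessary, $U$ begins with $P0$ and $V$ begins with $P1$. For the substitution $h$ of Lemma 3, this means that

$$U^{M-1}P\,c\ \text{ is a prefix of }\ h(c)\qquad(c=0,1). \tag{10}$$

*Theorem 2:* Every symmetric function $f:\{0,1\}^n\to\{0,1\}$ satisfies $L(f)\le2^{O(\sqrt n\log n)}$.

*Proof:* Let $f_w$ be the value of $f$ on inputs of weight $w$. For $1\le i\le n$, put

$$\lambda_i=x_i,\qquad c_i(x)=f_{x_1+\dots+x_{i-1}},\qquad d_i=0.$$

On an input of weight $w$, we have $\prod_i c_i^{\lambda_i}=f_0f_1\cdots f_{w-1}$. Each $c_i$ is $n$-symmetric, so Lemma 3 applies with $M=n+1$. It shows that

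$$R(x)=h(f_0f_1\cdots f_{w-1})\,U^{M-1}P$$

is realizable. By (10), $R(x)f(x)$ is a prefix of $\alpha=h(f_0f_1\cdots f_n)$. Lemma 1 gives $L(f)\le(n+1)^2\ell$. ∎

This also gives a way to make any protocol for a Boolean function private.

*Corollary 1:* If a Boolean function $f$ has a PEZ protocol of length $w\ge2$ in the sense of Definition 1, not necessarily private, then $L(f)\le2^{O(\sqrt w\log w)}$.

*Proof:* The number $p(x)$ of popped symbols is an affine function with integer coefficients and values in $[0,w-1]$. It is therefore a constant plus a sum of fewer than $w$ literals. Since $f$ is a function of $p(x)$, it is $w$-symmetric. Substitute these literals, and zeros for the remaining variables, into the program of Theorem 2 for $w$ variables. ∎

## V. General Functions

*Theorem 3:*

1) Every $f:\{0,1\}^n\to\{0,1\}$ satisfies $L(f)\le4^n\,2^{O(\sqrt n\log n)}$.

2) All but a fraction $2^{-2^{n-2}+O(n^2)}$ of these functions satisfy $L(f)>4^n/(128\log (4n))$.

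In particular, $L(f)=4^{n+o(n)}$ in the worst case and for almost all $f$.

### A. Upper Bound

*Proof of part 1):* Write $v(x)=\sum_{i=1}^n2^{n-i}x_i$ and $f_{v(x)}=f(x)$. Put $v_i(x)=\sum_{q<i}2^{n-q}x_q$. We use one instruction for each pair $(i,r)$ with $1\le i\le n$ and $0\le r<2^{n-i}$, in lexicographic order. Its data are

$$\lambda_{i,r}=x_i,\qquad c_{i,r}(x)=f_{v_i(x)+r},\qquad d_{i,r}=2^i-1.$$

Then $\prod_{i,r}c_{i,r}^{\lambda_{i,r}}=f_0f_1\cdots f_{v(x)-1}$.

We check the hypothesis of Lemma 3. Fix $(i,r)$, and put $g=\lambda_{i,r}c_{i,r}$ and $d=2^i-1$. The function $g$ depends only on $x_1,\dots,x_i$. Let $s(x)=\sum_{q\le i}2^{q-1}x_q$. For $0\le b\le d$, the function $g\cdot\mathbf 1[s=b]$ is either zero or a conjunction of $i$ literals. In both cases, it is a literal times an $n$-symmetric function, so

$$X_b=\langle U,V\rangle_{g\cdot\mathbf 1[s=b]}$$

is realizable. Both $s$ and $d-s$ are sums of literals. By (3), the map

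$$U^{d-s}X_0\cdots X_dU^{s}=U^d\langle U,V\rangle_gU^d$$

is realizable, as required.

Lemma 3 now applies with

$$M=1+\sum_{i=1}^n2^{n-i}(2^{i+1}-1)\le 2n\,2^n.$$

Hence $R(x)=h(f_0\cdots f_{v(x)-1})U^{M-1}P$ is realizable. By (10), $R(x)f(x)$ is a prefix of $\alpha=h(f_0\cdots f_{2^n-1})$. Lemma 1 gives

$$L(f)\le 2^nM\ell\le 2n\,4^n\ell.\qquad ∎$$

### B. Lower Bound

In a private protocol, the last few instructions determine a segment of $\alpha$ just before each final position. If $\alpha$ is short, these segments contain the outputs for many other inputs. This gives a short description of $f$.

*Proof of part 2):* We may assume that $n$ is large. Put

$$L_0=\Big\lfloor\frac{4^n}{128\log (4n)}\Big\rfloor,\qquad \tau=\Big\lceil\frac{2^n}{16\log (4n)}\Big\rceil.$$

Suppose that $L(f)\le L_0$, and take $\alpha$ and $R$ from Lemma 1. Prepend $0^\tau$ to both. The program now has at least $2\tau$ instructions. The affine function $p(x)=|R(x)|$ takes values in $\{\tau,\dots,\tau+L_0-1\}$, and $f(x)=\alpha[p(x)+1]$.

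We describe $f$ by four items. The first two are:

(a) the last $2\tau$ instructions, for which there are at most $(4n)^{2\tau}$ choices;

(b) the function $p$, for which there are at most $L_0^{n+1}$ choices, since it is determined by its values at $0$ and the unit vectors.

Let $H$ be the set of inputs on which at least $\tau$ of the literals in (a) are true. This set is determined by (a). It contains $x$ or $\bar x$ for every $x$, so $|H|\ge2^{n-1}$. For $x\in H$, item (a) determines the last $\tau$ symbols of $R(x)$. Thus (a) and (b) determine

$$\alpha[q-\tau+1],\dots,\alpha[q]\qquad\text{for every }q\in p(H). \tag{11}$$

Call $q\in p(H)$ *exceptional* if $p(H)$ has no element in $(q,q+\tau]$. If $q$ is not exceptional, then $\alpha[q+1]$ is one of the symbols in (11). Distinct exceptional values differ by more than $\tau$, so there are at most $L_0/\tau+1$ of them. The remaining items are:

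(c) the bits $\alpha[q+1]$ for exceptional $q$;

(d) the values of $f$ outside $H$, which take at most $2^{n-1}$ bits.

Items (a), (b) and (c) determine $f$ on $H$, so the four items determine $f$. The logarithm of the number of functions with $L(f)\le L_0$ is therefore at most

$$2\tau\log (4n)+(n+1)\log L_0+\frac{L_0}{\tau}+1+2^{n-1}\ \le\ \frac34\,2^n+O(n^2).$$

There are $2^{2^n}$ Boolean functions in total, and the claim follows. ∎

## VI. Conclusion

We constructed private PEZ protocols of length $2^{O(\sqrt n\log n)}$ for all symmetric Boolean functions. We also showed that the optimal length for general Boolean functions is $4^{n+o(n)}$, in the worst case and for almost all functions.

Our bounds concern one output bit. A function with more output values can be computed privately with one dispenser per bit, but we have not proved the same bounds for a single multicolored output candy. We also do not know whether the exponent $\sqrt n\log n$ is optimal. Patterns of quasi-polynomial length in Lemma 5 would give quasi-polynomial protocols for all symmetric Boolean functions by the same proof.

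## References

[1] J. Balogh, J. A. Csirik, Y. Ishai, and E. Kushilevitz, "Private computation using a PEZ dispenser," *Theoretical Computer Science*, vol. 306, pp. 69–84, 2003.

[2] Y. Abe, M. Iwamoto, and K. Ohta, "A note on a private PEZ protocol," in *Proc. 11th Asia-Europe Workshop on Concepts in Information Theory*, 2019, arXiv:1907.02944.

[3] Y. Abe, M. Iwamoto, and K. Ohta, "Efficient private PEZ protocols for symmetric functions," in *Proc. Theory of Cryptography Conference*, 2019; Cryptology ePrint Archive, Paper 2019/1069.

[4] Y. Abe, M. Iwamoto, and K. Ohta, "How to improve the private PEZ protocol for general functions" (in Japanese), in *Proc. Computer Security Symposium*, IPSJ, 2019.

[5] S. Murata, D. Miyahara, T. Mizuki, and H. Sone, "Public-PEZ cryptography," in *Proc. Information Security Conference*, 2020.

[6] D. A. Mix Barrington and D. Thérien, "Finite monoids and the fine structure of NC¹," *Journal of the ACM*, vol. 35, pp. 941–952, 1988.

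[7] M. Dudík and L. J. Schulman, "Reconstruction from subsequences," *Journal of Combinatorial Theory, Series A*, vol. 103, pp. 337–348, 2003.

[8] R. Maltby, "Root systems and the Erdős–Szekeres problem," *Acta Arithmetica*, vol. 81, pp. 229–245, 1997.
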